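\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf A short proof of the upper bounds for simultaneous blind deconvolution with fractional Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Benhaddou's upper bound for the minimax $L^2$-risk over Besov balls in multichannel deconvolution with noisy kernels. It rests on an exact error identity, one union bound and a geometric series. Two examples show that the accompanying adaptive estimator and its rate need a correction when the channels differ. The same proof gives the corrected statement.\\

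{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Let $f$ be an unknown periodic function on $U=[0,1]$, seen through a fixed number $M$ of channels with unknown kernels $g_l$. For $l=1,\dots,M$, the data are
\begin{equation}\label{model}
Y_l(t)=(f*g_l)(t)+\varepsilon^{\alpha_{1l}}Z_{1l}(t),\qquad
g_l^\delta(t)=g_l(t)+\delta^{\alpha_{2l}}Z_{2l}(t),\qquad t\in U.
\end{equation}
The $2M$ fractional Gaussian noises $Z_{il}$ are independent, with known Hurst indices $1-\alpha_{il}/2$, where $0<\alpha_{il}\le1$. Thus $Z_{il}(h)=\int_U hZ_{il}$ is centered Gaussian, and
\begin{equation}\label{spec}
\EE|Z_{il}(h)|^2=c(\alpha_{il})\int_{\mathbb R}|\cF h(x)|^2|x|^{\alpha_{il}-1}dx,
\qquad \cF h(x)=\int_U h(t)e^{-2\pi{\rm i}xt}dt.
\end{equation}

For known kernels, Meyer wavelet deconvolution was developed by Johnstone et al.~(2004). It was extended to several channels by De Canditiis and Pensky~(2006), and to long memory by Wishart~(2013) and Kulik et al.~(2015). Noisy operators are treated by Neumann~(1997), Cavalier and Raimondo~(2007) and Hoffmann and Reiss~(2008).

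The upper bound for model \eqref{model} is Theorem~1 of Benhaddou~(2018c). The argument there optimizes the channel weights, finds the orders of the second and fourth moments of the empirical wavelet coefficients, and derives a large deviation bound for each noise source. For the risk calculation it then refers to Benhaddou~(2018a), whose text we have not consulted. Benhaddou and Liu~(2018) write the same scheme out for a related white noise model. There the second moment alone is split into five terms, and the fourth into three.

This note gives a shorter route. We expand the error around the \emph{observed} kernels, which leaves no remainder. Given these kernels, the signal noise is exactly Gaussian, and the kernel noise is handled by the Cauchy--Schwarz inequality. On a single event, one deterministic inequality then controls all wavelet coefficients, including those above the random finest level. So there are no moment asymptotics, no separate bias term and no distinction between four regimes.

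We prove the inequality of Benhaddou~(2018c) over its whole range of parameters, with the same logarithmic factors. The further claim that the estimator of that paper always attains it is false (Proposition~\ref{prop}). We show that a corrected estimator attains it whenever one channel is best for both noise sources. Without such a condition, there are cases in which no estimator can attain it unless it knows the kernels.

Several ingredients are borrowed. The estimator is Benhaddou's, up to the changes listed in Section~2. The reduction of thresholding to a deterministic inequality on one event is due to Donoho~(1995) and Donoho et al.~(1995). Lemma~\ref{lem:sum} is the classical calculation of the ideal risk of Donoho and Johnstone~(1994); see Johnstone and Paul~(2013) for the three zones in inverse problems. The Fourier cut-off and its use to bound reciprocals go back to Neumann~(1997). Conditioning on noisy eigenvalues is in the spirit of Cavalier and Raimondo~(2007).

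\section{Estimation Algorithm.}

Write $\vee$ and $\wedge$ for maximum and minimum, and put
\[
\varepsilon_1=\varepsilon,\quad \varepsilon_2=\delta,\quad L_1=|\ln\varepsilon|,\quad L_2=\ln^2\delta,\quad
\tau=\varepsilon\vee\delta,\quad L=|\ln\tau|.
\]
All statements are for small enough $\tau$, so that $L\le L_1\wedge L_2$. No relation between $\varepsilon$ and $\delta$ is assumed. We allow $\delta=0$, with $0\cdot\infty=0$. In powers of $|m|$, read $|m|$ as $1$ when $m=0$. In Fourier coefficients, \eqref{model} becomes
\begin{equation}\label{seq}
Y_{lm}=f_mg_{lm}+\sigma_{1lm}\zeta_{1lm},\qquad G_{lm}=g_{lm}+\sigma_{2lm}\zeta_{2lm},\qquad
\sigma_{ilm}^2=\varepsilon_i^{2\alpha_{il}}|m|^{\alpha_{il}-1},
\end{equation}
where $\zeta_{ilm}=|m|^{(1-\alpha_{il})/2}Z_{il}(e^{-2\pi{\rm i}m\,\cdot})$.

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets, and let $\beta_{jk}=\langle f,\psi_{jk}\rangle$. Together with the constant $1$, they form an orthonormal basis. Their Fourier coefficients satisfy (Johnstone et al.~(2004))
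\begin{equation}\label{meyer}
|\psi_{jkm}|\le2^{-j/2},\qquad W_j=\{m:\psi_{jkm}\ne0\}\subseteq\{m:2^j/3<|m|<2^{j+2}/3\}.
\end{equation}
In particular, $|W_j|\asymp2^j$. Let $m_0=\lfloor\log_2L\rfloor$, and let $P$ be the orthogonal projection onto the scaling space, which is spanned by $1$ and the $\psi_{jk}$ with $j<m_0$.

Fix tuning constants $\kappa,\rho_1,\rho_2$, and define
\begin{gather*}
\omega_{lm}=(\sigma_{1lm}^2+\sigma_{2lm}^2)^{-1},\qquad D_m=\sum_l\omega_{lm}|G_{lm}|^2,\\
t_{lm}=\kappa\,\sigma_{2lm}|\ln\delta|^{1/2},\qquad K_l=\{m:|G_{lm}|>t_{lm}\},\qquad K=\bigcup_lK_l.
\end{gather*}
The Fourier and wavelet coefficients of $f$ are estimated by
\begin{equation}\label{coef}
\tilde f_m=\frac{\II(m\in K)}{D_m}\sum_l\omega_{lm}\overline{G_{lm}}\,Y_{lm},\qquad
\tilde\beta_{jk}=\sum_{m\in W_j}\tilde f_m\overline{\psi_{jkm}}.
\end{equation}
The thresholds and the finest level are built from the empirical noise levels
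\[
\widehat v_{ijl}=\varepsilon_i^{2\alpha_{il}}2^{j\alpha_{il}}/S_{jl},\qquad S_{jl}=\sum_{m\in W_j\cap K_l}|G_{lm}|^2,
\]
which are infinite if $S_{jl}=0$. Let $J_{il}$ be the largest $j\ge m_0$ with $2^j\le\tau^{-2}$ and $2^j\widehat v_{ijl}\le A^2M$, or $m_0$ if there is none. Here $A$ is the radius in Assumption~2 below. Set
\begin{equation}\label{tuning}
\lambda_j^2=\min_l\max_i\rho_i^2L_i\widehat v_{ijl},\qquad J=\max_l\min_iJ_{il},\qquad
\widehat\beta_{jk}=\tilde\beta_{jk}\,\II\big(j<J,\ |\tilde\beta_{jk}|>\lambda_j\big),
\end{equation}
and
\begin{equation}\label{est}
\widehat f=P\Big(\sum_{|m|\le2^{m_0}}\tilde f_me^{2\pi{\rm i}m\,\cdot}\Big)+\sum_{j\ge m_0}\sum_k\widehat\beta_{jk}\psi_{jk}.
\end{equation}

We call the estimator of Benhaddou~(2018c) the \emph{original} one. We read it with the complex conjugates in \eqref{coef} and with its scaling coefficients left unthresholded. It differs from \eqref{est} in three ways.
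\begin{enumerate}
\item It takes $K=\bigcap_lK_l$, with $\max_l\alpha_{2l}$ in place of $\alpha_{2l}$ in $t_{lm}$.
\item It selects a channel for each noise source separately: $\lambda_j^2=\max_i\min_l\rho_i^2L_i\widehat v_{ijl}$ and $J=\min_i\max_lJ_{il}$.
\item It has no cap $2^j\le\tau^{-2}$. Instead, $S_{jl}$ is summed over those $m\in W_j\cap K$ for which $|G_{l'm}-g_{l'm}|<\rho\,t_{l'm}$ for all $l'$, where $0<\rho<1/2$. This set is not observable.
\end{enumerate}

The proof starts from the following identity. Since $Y_{lm}=f_mG_{lm}+\sigma_{1lm}\zeta_{1lm}-f_m\sigma_{2lm}\zeta_{2lm}$, every $m\in K$ satisfies
\begin{equation}\label{ident}
\tilde f_m-f_m=\xi_{1m}-f_m\xi_{2m},\qquad\mbox{where}\quad
\xi_{im}=\frac1{D_m}\sum_l\omega_{lm}\overline{G_{lm}}\,\sigma_{ilm}\zeta_{ilm}.
\end{equation}
Almost surely $D_m>0$, so $\xi_{im}$ is defined for all $m$. As $\omega_{lm}\sigma_{ilm}^2\le1$, the Cauchy--Schwarz inequality gives
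\begin{equation}\label{cs}
|\xi_{im}|^2\le D_m^{-1}\sum_l|\zeta_{ilm}|^2.
\end{equation}

\noindent{\bf Assumption 1.} There are positive constants $\nu_l,c_{l1},c_{l2}$ such that, for all $l$ and $m$,
\[
c_{l1}|m|^{-2\nu_l}\le|g_{lm}|^2\le c_{l2}|m|^{-2\nu_l}.
\]
Put $\nu=\max_l\nu_l$ and $\gamma_{il}=2\nu_l+\alpha_{il}$. The deterministic counterparts of the $\widehat v_{ijl}$ are
\[
v_{ijl}=\varepsilon_i^{2\alpha_{il}}2^{j(\gamma_{il}-1)},\qquad v_{jl}=v_{1jl}\vee v_{2jl}.
\]
The upper bound uses \eqref{spec} only through the next lemma.

\begin{lemma}\label{lem:noise}
There is a constant $C_0$, depending only on the $\alpha_{il}$, such that $\EE|\zeta_{ilm}|^2\le C_0$ and, for all $j\ge2$ and all complex $a_m$,
\[
\EE\Big|\sum_{m\in W_j}a_m\zeta_{ilm}\Big|^2\le C_0\sum_{m\in W_j}|a_m|^2.
\]
\end{lemma}

\section{Adaptivity and convergence rates in the $L^2$-risk.}

\noindent{\bf Assumption 2.} Let $1\le p,q\le\infty$, $s\ge\max\{1/p,1/2\}$ and $s^*=s+1/2-1/p$. With $\beta_{-1,0}=f_0$, the function $f$ lies in
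\[
B^s_{p,q}(A)=\Big\{f\in L^2(U):\ \big\|\big(2^{js^*}\|\beta_{j\cdot}\|_{\ell_p}\big)_{j\ge-1}\big\|_{\ell_q}\le A\Big\}.
\]
As in Benhaddou~(2018c), the minimax risk is taken with the kernels held fixed:
\begin{equation}\label{risk}
R^2_\varepsilon(B^s_{p,q}(A))=\inf_T\sup_{f\in B^s_{p,q}(A)}\EE\|T-f\|_2^2,
\end{equation}
where $T$ ranges over all estimators. Define $r(0,\gamma)=0$ and, for $x>0$,
\[
r(x,\gamma)=\begin{cases}
x^{\frac{2s}{2s+\gamma}},& s>(\frac1p-\frac12)\gamma,\\[3pt]
x^{\frac{2s^*}{2s^*+\gamma-1}}\,|\ln x|^{\II(s=(\frac1p-\frac12)\gamma)},& s\le(\frac1p-\frac12)\gamma,
\end{cases}
\qquad r_{il}=r\Big(\frac{\varepsilon_i^{2\alpha_{il}}L_i}{A^2M},\gamma_{il}\Big).
\]

Below, $c>0$ and the meaning of ``$\kappa,\rho_1,\rho_2$ large enough'' depend only on $M$, the $\alpha_{il}$ and the constants of Assumption~1. Constants $C$ may also depend on $s,p,\kappa,\rho_1,\rho_2$. How small $\tau$ must be may depend on all of these and on $A$, but not otherwise on $f$ or the kernels.

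\begin{lemma}\label{lem:event}
Let Assumptions 1 and 2 hold, and let $\kappa,\rho_1,\rho_2$ be large enough. There is an event $\cE$ with $\Pr(\cE^c)\le C\tau^{8+8\nu}$ on which, for every $l$,
\begin{equation}\label{oracle}
\|\widehat f-f\|_2^2\le C\sum_{i=1}^2\Big[\sum_{j\ge m_0}\sum_k\big(|\beta_{jk}|^2\wedge L_iv_{ijl}\big)+L^{2\nu+3}\varepsilon_i^{2\alpha_{il}}\Big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sum}
Under Assumption 2, for $\gamma=\gamma_{il}$ and $0\le x\le1/2$,
\[
\sum_{j\ge0}\sum_k\big(|\beta_{jk}|^2\wedge A^2x2^{j(\gamma-1)}\big)\le CA^2r(x,\gamma).
\]
\end{lemma}

\begin{theorem}\label{thm}
Let Assumptions 1 and 2 hold, and let $\kappa,\rho_1,\rho_2$ be large enough. Then the following hold as $\varepsilon,\delta\to0$.

\noindent{\rm(a)} The estimator \eqref{est} satisfies
\begin{equation}\label{adapt}
\sup_{f\in B^s_{p,q}(A)}\EE\|\widehat f-f\|_2^2\le CA^2\min_l\,(r_{1l}\vee r_{2l}).
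\end{equation}
{\rm(b)} For every pair of channels $l_1^*,l_2^*$,
\begin{equation}\label{printed}
R^2_\varepsilon(B^s_{p,q}(A))\le CA^2\,(r_{1l_1^*}\vee r_{2l_2^*}).
\end{equation}
{\rm(c)} Suppose that $\nu_l$ and $\alpha_{2l}$ do not depend on $l$, as when $M=1$. If $\delta>0$ and $\rho\kappa$ is large enough, the original estimator also satisfies \eqref{adapt}.
\end{theorem}

Theorem~1 of Benhaddou~(2018c) displays \eqref{printed} for $l_i^*=\arg\min_l\varepsilon_i^{2\alpha_{il}}2^{\gamma_{il}}$. Its four cases are the two branches of $r$ for each value of $i$. If $l_1^*=l_2^*$, part (a) shows that \eqref{est} attains this rate. The next statement shows why the original estimator had to be changed, and why \eqref{adapt} uses a common channel.

\begin{proposition}\label{prop}
Let $M=2$, $\delta=\varepsilon$, $s=1$ and $p=q=2$. In both cases below, the right side of \eqref{printed} is of order $(\varepsilon|\ln\varepsilon|)^{4/5}$.

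\noindent{\rm(a)} Let all $\alpha_{il}=1$ and $g_{lm}=|m|^{-\nu_l}$, with $\nu_1=1$ and $\nu_2\ge3$, so that $l_1^*=l_2^*=1$. If $\kappa^2>16/\nu_2$, the maximal risk of the original estimator is at least $cA^2\varepsilon^{2/3}$, whatever $\rho_1$ and $\rho_2$ are.

\noindent{\rm(b)} Let $\alpha_{11}=\alpha_{22}=1$, $\alpha_{12}=\alpha_{21}=1/4$ and $\nu_1=\nu_2=1$, so that $l_1^*=1$ and $l_2^*=2$. No estimator that does not depend on the true kernels has risk $o(\varepsilon^{1/2})$ for every $f\in B^1_{2,2}(A)$ and all kernels with $\frac12|m|^{-1}\le|g_{lm}|\le|m|^{-1}$.
\end{proposition}

\begin{remark}{\rm
{\bf(i)} The estimator \eqref{est} does not use $s,p,q$ or the $\nu_l$, beyond the requirement that the tuning constants be large. The number $A^2M$ in the definition of $J_{il}$ is kept only to match the original. The proof works with any fixed positive number in its place.

\noindent{\bf(ii)} Benhaddou~(2018c) leaves the size of $\kappa$, there called $k$, unspecified. We take it large, as Benhaddou and Liu~(2018) do.

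\noindent{\bf(iii)} When $l_1^*\ne l_2^*$, the proof of \eqref{printed} uses the fact that the infimum in \eqref{risk} is taken for fixed kernels. By Proposition~\ref{prop}(b) this cannot be avoided: with a supremum over the kernels added to \eqref{risk}, inequality \eqref{printed} is false in general. The bound \eqref{adapt} is uniform over the kernels.
}\end{remark}

\section{Proofs.}

If $p>2$, H\"older's inequality gives $\|\beta_{j\cdot}\|_{\ell_2}\le A2^{-js}$, and $r$ is the same as for $p=2$. So we may assume $p\le2$. Since $s^*\ge1/2$, we then have, for $j\ge0$,
\begin{equation}\label{besov}
\|\beta_{j\cdot}\|_{\ell_2}\le\|\beta_{j\cdot}\|_{\ell_p}\le A2^{-js^*}\le A2^{-j/2},\qquad\mbox{and}\quad\|f\|_2\le CA.
\end{equation}
By \eqref{meyer}, only wavelets of level at least $j-1$ have frequencies in $W_j$. As $m_0\to\infty$, this gives
\begin{equation}\label{band}
\sum_{m\in W_j}|f_m|^2\le4A^22^{-j}\le1,\qquad j\ge m_0.
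\end{equation}

\medskip
\noindent{\bf Proof of Lemma \ref{lem:noise}.}
Write $\alpha=\alpha_{il}$. Let $N\ge1$, and let $h(t)=\sum_{|m|\ge N}b_me^{-2\pi{\rm i}mt}$ be a finite sum. For $|x|\le N/2$,
\[
|\cF h(x)|^2\le\Big(\sum_{|m|\ge N}\frac{|b_m|}{\pi|m+x|}\Big)^2\le\|b\|_{\ell_2}^2\sum_{|m|\ge N}m^{-2}\le\frac4N\|b\|_{\ell_2}^2.
\]
Insert this in \eqref{spec}. On $|x|>N/2$, use $|x|^{\alpha-1}\le(N/2)^{\alpha-1}$ and Plancherel's identity. We obtain $\EE|Z_{il}(h)|^2\le C(\alpha)N^{\alpha-1}\|b\|_{\ell_2}^2$.

A single term with $N=|m|$ gives the first claim for $m\ne0$, and $\zeta_{il0}$ has finite variance by \eqref{spec}. For the second claim, take $N=2^j/3$ and $b_m=a_m|m|^{(1-\alpha)/2}$, and note that $|m|\le4N$ on $W_j$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:event}.}
\emph{Step 1: the event.} Put $V_j=\max_{m\in W_j}D_m^{-1}$ and $z_{jk}=\sum_{m\in W_j}\xi_{1m}\overline{\psi_{jkm}}$. Given all the $G_{lm}$, the variable $z_{jk}$ is centered Gaussian. By Lemma~\ref{lem:noise} and the independence of the channels, its conditional variance is at most
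\[
C_0\sum_{m\in W_j}|\psi_{jkm}|^2D_m^{-2}\sum_l\omega_{lm}^2\sigma_{1lm}^2|G_{lm}|^2\le C_0V_j.
\]
Let $u^2=4C_0(10+8\nu)$, and let $\cE$ be the event that, for all $i,l,k$,
\[
|\zeta_{ilm}|\le u\sqrt L\quad\mbox{for }|m|\le2\tau^{-2},\qquad
|z_{jk}|\le u\sqrt{LV_j}\quad\mbox{for }2^{m_0}\le2^j\le\tau^{-2}.
\]
If the real and imaginary parts of $X$ are centered Gaussian, then
\begin{equation}\label{tail}
\Pr\big(|X|^2>y\,\EE|X|^2\big)\le4e^{-y/4}.
\end{equation}
So each of the $O(\tau^{-2})$ conditions fails with probability at most $4\tau^{10+8\nu}$, and $\Pr(\cE^c)\le C\tau^{8+8\nu}$. The rest of the proof is deterministic and takes place on $\cE$.

\emph{Step 2: the observed kernels.} Take $\kappa\ge2u$, so that $|G_{lm}-g_{lm}|\le t_{lm}/2$ for $|m|\le2\tau^{-2}$. If such an $m$ lies in $K_l$, then $\frac12|g_{lm}|\le|G_{lm}|\le2|g_{lm}|$. Hence
\begin{equation}\label{lower}
\widehat v_{ijl}\ge c\,v_{ijl}\qquad\mbox{for }2^{m_0}\le2^j\le\tau^{-2}.
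\end{equation}
With this $c$, call channel $l$ \emph{usable} at level $j\ge m_0$ if $2^jv_{jl}\le A^2M/c$. In that case $2^j=O(\varepsilon_i^{-2\alpha_{il}/\gamma_{il}})$ for both $i$. Therefore $2^j\le\tau^{-2}$ and, uniformly in $|m|\le2^{j+1}$,
\[
t_{lm}^2/|g_{lm}|^2\le C\delta^{2\alpha_{2l}}|m|^{\gamma_{2l}-1}|\ln\delta|
=O\big(\delta^{2\alpha_{2l}/(\gamma_{2l}\vee1)}|\ln\delta|\big)\to0.
\]
So all these frequencies pass the cut-off, and a channel usable at level $j$ satisfies
\begin{equation}\label{usable}
m\in K_l\ \mbox{ and }\ D_m\ge c\,\omega_{lm}|m|^{-2\nu_l}\quad\mbox{for }|m|\le2^{j+1},\qquad
\widehat v_{ijl}\le Cv_{ijl}.
\end{equation}

\emph{Step 3: the thresholds dominate the noise.} Let $m_0\le j<J$, so that $j<J_{1l'}\wedge J_{2l'}$ for some $l'$. Since $2^jv_{ijl'}$ is nondecreasing in $j$, inequality \eqref{lower} at the levels $J_{il'}$ shows that $l'$ is usable at level $j$. Then so is the channel that minimizes $v_{jl}$. By \eqref{usable} and \eqref{lower},
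\[
W_j\subseteq K,\qquad cV_j\le\min_lv_{jl},\qquad \lambda_j^2\ge c(\rho_1\wedge\rho_2)^2L\min_lv_{jl}.
\]
Now \eqref{ident}, \eqref{cs} and \eqref{band} give, for $\rho_1,\rho_2$ large enough,
\[
|\tilde\beta_{jk}-\beta_{jk}|\le|z_{jk}|+\Big(\sum_{m\in W_j}|f_m\xi_{2m}|^2\Big)^{1/2}
\le u(1+\sqrt M)\sqrt{LV_j}\le\lambda_j/2.
\]
If the coefficient is kept, its error is at most $\lambda_j/2\le|\beta_{jk}|$. If it is discarded, its error is $|\beta_{jk}|\le3\lambda_j/2$. Thus
\begin{equation}\label{shrink}
|\widehat\beta_{jk}-\beta_{jk}|\le|\beta_{jk}|\quad\mbox{for all }j\ge m_0,\qquad
|\widehat\beta_{jk}-\beta_{jk}|\le3\lambda_j/2\quad\mbox{for }m_0\le j<J.
\end{equation}

\emph{Step 4: comparison with a fixed channel.} Fix $l$, and put $\Lambda_j=\max_iL_iv_{ijl}$. We claim that
\begin{equation}\label{each}
|\widehat\beta_{jk}-\beta_{jk}|^2\le C\big(|\beta_{jk}|^2\wedge\Lambda_j\big)\qquad\mbox{for all }j\ge m_0.
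\end{equation}
If $|\beta_{jk}|^2\le\Lambda_j$, this is the first half of \eqref{shrink}. Otherwise \eqref{besov} gives $Lv_{jl}\le\Lambda_j<A^22^{-j}$. Then $2^jv_{jl}$ and $2^{j+1}v_{j+1,l}$ are at most $CA^2/L$, which tends to $0$, so $l$ is usable at levels $j$ and $j+1$. By \eqref{usable}, $\lambda_j^2\le C\Lambda_j$, and $2^{j+1}\widehat v_{i,j+1,l}\le A^2M$ for both $i$. The latter gives $j<J$, so the second half of \eqref{shrink} proves \eqref{each}.

It remains to treat the scaling part. Since $2^{m_0}\le L$, channel $l$ is usable at level $m_0$. Also $(1+|f_m|)^2\le L$ for small $\tau$. By \eqref{ident}, \eqref{cs} and \eqref{usable},
\[
\|P(\widehat f-f)\|_2^2\le\sum_{|m|\le2^{m_0}}|\tilde f_m-f_m|^2\le CL^2\sum_{|m|\le2^{m_0}}D_m^{-1}
\le CL^{2\nu+3}\sum_i\varepsilon_i^{2\alpha_{il}}.
\]
Adding \eqref{each} over $j$ and $k$ gives \eqref{oracle}. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:sum}.}
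By scaling, take $A=1$, and assume $x>0$. Let $T_j$ be the sum over $k$, and put $d=s-(1/p-1/2)\gamma$. From \eqref{besov} and $a^2\wedge b^2\le a^pb^{2-p}$,
\[
T_j\le\min\big\{x2^{j\gamma},\ \ x^{1-p/2}2^{-jpd},\ \ 2^{-2js^*}\big\}.
\]
If $d>0$, split the sum at $2^j=x^{-1/(2s+\gamma)}$, where the first two bounds both equal $x^{2s/(2s+\gamma)}$. Use the first bound below this point and the second above it.

If $d\le0$, split at $2^j=x^{-1/(2s^*+\gamma-1)}$, where the last two bounds both equal $x^{2s^*/(2s^*+\gamma-1)}$. Use the second bound below this point and the third above it.

Each series decays geometrically away from the splitting point, with one exception. For $d=0$, the lower series consists of $O(|\ln x|)$ equal terms. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm}.}
(a) Off $\cE$, a crude bound suffices. Put $Q_m=1+\sum_{i,l}|\zeta_{ilm}|$. If $m\in K_l$, then $\sigma_{2lm}\le|G_{lm}|$, so $|g_{lm}|\le|G_{lm}|Q_m$. Since $\omega_{lm}\ge1/2$, it follows that $D_m^{-1/2}\le C|m|^\nu Q_m$ on $K$. By \eqref{ident} and \eqref{cs}, $|\tilde f_m|\le C(1+A)|m|^\nu Q_m^2$ for all $m$.

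As $2^J\le\tau^{-2}$, Bessel's inequality gives $\|\widehat f\|_2^2\le\sum_{|m|\le\tau^{-2}}|\tilde f_m|^2$. By Lemma~\ref{lem:noise}, $\EE Q_m^8\le C$. The Cauchy--Schwarz inequality therefore yields
\[
\EE\big[\|\widehat f-f\|_2^2\,\II(\cE^c)\big]\le C(1+A)^2\tau^{-2-4\nu}\Pr(\cE^c)^{1/2}=O(\tau^2).
\]
On $\cE$, apply Lemmas~\ref{lem:event} and~\ref{lem:sum}. Since $\tau^2\le\sum_i\varepsilon_i^{2\alpha_{il}}$ and $L\le|\ln\varepsilon_i|$, we get, for every $l$,
\[
\EE\|\widehat f-f\|_2^2\le\sum_{i=1}^2\Big[CA^2r_{il}+O\big(\varepsilon_i^{2\alpha_{il}}|\ln\varepsilon_i|^{2\nu+3}\big)\Big].
\]
The exponent of $x$ in $r(x,\gamma)$ is less than $1$. In the second branch, this is because $1/p\le s\le(1/p-1/2)\gamma$ forces $\gamma>1$. So the remainders are absorbed by $A^2r_{il}$, and \eqref{adapt} follows.

(b) If $l_1^*=l_2^*$, this is contained in (a). In general, the kernels in \eqref{risk} are fixed, so the estimator \eqref{est} computed with $\delta=0$ and $G_{lm}=g_{lm}$ competes in the infimum. By (a), its risk is at most $CA^2\min_lr_{1l}$.

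(c) We check that the same proof applies, with $\rho\kappa>u$. Every term of the original $S_{jl}$ has $|G_{lm}|\le2|g_{lm}|$. So \eqref{lower} holds surely and at every level, which forces $2^J\le\tau^{-2}$ without a cap. On $\cE$, the unobservable restriction removes no frequency $|m|\le2\tau^{-2}$. The bound on $t_{lm}/|g_{lm}|$ in Step~2 now holds for all channels at once, so \eqref{usable} holds with $\bigcap_lK_l$ in place of $K_l$. Finally, $v_{2jl}$ does not depend on $l$, so $\max_i\min_lv_{ijl}=\min_lv_{jl}$. This gives, in Step~3, both a usable channel and the lower bound on $\lambda_j$. Step~4 and the bound off $\cE$ are unchanged. $\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop}.}
(a) Let $j$ be the least level with $2^j/3\ge\varepsilon^{-1/\nu_2}$, and take $f=A2^{-j}\psi_{j0}$. For $m\in W_j$ we have $|G_{2m}|\le\varepsilon(1+|\zeta_{22m}|)$ and $\EE|\zeta_{22m}|^2=1$. So $m\in K_2$ requires $|\zeta_{22m}|>\kappa\sqrt L/2$. By \eqref{tail},
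\[
\Pr(W_j\cap K_2\ne\emptyset)\le C\varepsilon^{\kappa^2/16-1/\nu_2}\to0.
\]
When $W_j\cap K_2=\emptyset$, the original estimator is orthogonal to $f$. Its squared error is then at least $A^22^{-2j}\ge cA^2\varepsilon^{2/3}$.

(b) For $\theta\in[1,2]$, let $f^\theta(t)=a\theta\cos2\pi t$, with $a>0$ so small that $f^\theta\in B^1_{2,2}(A)$. Let $g_{lm}=|m|^{-1}$, except that $g_{1,\pm1}=1/\theta$. The laws of $Y_1$ and $g_2^\delta$ do not depend on $\theta$. Put $\Delta=\varepsilon^{1/4}$, which is the noise level of both $Y_2$ and $g_1^\delta$. Replacing $\theta$ by $\theta+\Delta$ shifts their means by $O(\Delta)\cos2\pi t$.

Extend $\cos2\pi t$ from $U$ to a smooth, compactly supported function with Fourier transform $\Phi$. Then
\[
\Big|\int_Uh(t)\cos2\pi t\,dt\Big|^2\le\int|\cF h|^2|x|^{-3/4}dx\int|\Phi|^2|x|^{3/4}dx.
\]
By \eqref{spec}, this says that $\cos2\pi t$ has finite Cameron--Martin norm for these two noises. So the Kullback--Leibler divergence ${\rm KL}$ between the laws of the data at $\theta$ and $\theta+\Delta$ is bounded, uniformly in $\theta$ and $\varepsilon$.

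For an estimator $T$, put $\pi_\varepsilon(\theta)=\Pr_\theta(\|T-f^\theta\|_2\ge a\Delta/3)$. We use the Bretagnolle--Huber inequality, $\mu(B)+\mu'(B^c)\ge\frac12e^{-{\rm KL}(\mu,\mu')}$ for probability measures $\mu,\mu'$ and any event $B$ (Tsybakov~(2009), Lemma~2.6). Since $\|f^\theta-f^{\theta+\Delta}\|_2=a\Delta/\sqrt2>2a\Delta/3$, it shows that $\pi_\varepsilon(\theta)+\pi_\varepsilon(\theta+\Delta)$ is bounded away from zero on $[1,2-\Delta]$. Hence $\int_1^2\pi_\varepsilon(\theta)\,d\theta$ does not tend to $0$.

If the risk were $o(\Delta^2)$ at every $\theta$, Markov's inequality would give $\pi_\varepsilon\to0$ pointwise. The integral would then tend to $0$ by dominated convergence, a contradiction. $\Box$

\begin{thebibliography}{99}
\small

\bibitem{Ba} Benhaddou, R. (2018a). Blind deconvolution model in periodic setting with fractional Gaussian noise. As cited in Benhaddou (2018c).

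\bibitem{Bc} Benhaddou, R. (2018c). Minimax adaptive wavelet estimator for the simultaneous blind deconvolution with fractional Gaussian noise. arXiv:1806.00558.

\bibitem{BL} Benhaddou, R., Liu, Q. (2018). Minimax adaptive wavelet estimator for the anisotropic functional deconvolution model with unknown kernel. arXiv:1811.10411.

\bibitem{CR} Cavalier, L., Raimondo, M. (2007). Wavelet deconvolution with noisy eigenvalues. {\it IEEE Trans. Signal Process.} {\bf 55}, 2414--2424.

\bibitem{DP} De Canditiis, D., Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\it Scand. J. Statist.} {\bf 33}, 293--306.

\bibitem{D} Donoho, D.L. (1995). De-noising by soft-thresholding. {\it IEEE Trans. Inform. Theory} {\bf 41}, 613--627.

\bibitem{DJ} Donoho, D.L., Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}, 425--455.

\bibitem{DJKP} Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D. (1995). Wavelet shrinkage: asymptopia? {\it J. Roy. Statist. Soc. Ser. B} {\bf 57}, 301--369.

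\bibitem{HR} Hoffmann, M., Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. {\it Ann. Statist.} {\bf 36}, 310--336.

\bibitem{JKPR} Johnstone, I.M., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. {\it J. Roy. Statist. Soc. Ser. B} {\bf 66}, 547--573.

\bibitem{JP} Johnstone, I.M., Paul, D. (2013). Adaptation in a class of linear inverse problems. arXiv:1310.7149.

\bibitem{KSW} Kulik, R., Sapatinas, T., Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. {\it Appl. Comput. Harmon. Anal.} {\bf 38}, 357--384.

\bibitem{N} Neumann, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. {\it J. Nonparametr. Statist.} {\bf 7}, 307--330.

\bibitem{T} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

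\bibitem{W} Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. {\it J. Statist. Plann. Inference} {\bf 143}, 867--881.

\end{thebibliography}

\end{document}
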